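# The Price of Negative Correlation in Online Proportional Apportionment

Claude

*Autonomous unpublished manuscript*

## Abstract

When seats are apportioned among $n$ parties in a sequence of elections, the best online method keeps every party within $(n-1)/2$ seats of its cumulative share. Cembrano, Correa, Griesbach, and Verdugo proved this bound. They also observed that, with three parties, an ex-ante proportional online method cannot satisfy global quota while making each party's seats negatively correlated over time. We determine what negative correlation costs. For every $n\ge2$, the smallest worst-case deviation of an ex-ante proportional, negatively correlated online method with unrestricted memory is exactly $n-1$, twice the deterministic optimum. The lower bound uses only pairwise correlations, and any smaller bound is violated with probability one when the votes are drawn independently from a suitable known distribution.

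We then show that knowing the future does not remove the obstacle. For ex-ante proportional offline methods, negative cylinder dependence forces deviations arbitrarily close to $(n-1)/2$, and negative association forces deviations arbitrarily close to $n-1$. The latter bound is tight when each election involves two parties. Finally, for ex-ante proportional, negatively correlated methods, the optimal worst-case variance of a party's total after $M$ seats is $\Theta(\min\{n,\sqrt M\})$, both online and offline.

## 1 Introduction

An apportionment method turns the fractional seat entitlements of $n$ parties into whole seats. When the same parties meet in many elections, it is natural to ask that the rounding errors do not accumulate. Cembrano et al. (2025) formalized this as an online problem: each entitlement must be rounded up or down as soon as it is revealed, and the size of the house must be met exactly. They showed that the best possible bound on the difference between a party's cumulative seats and cumulative entitlement is $(n-1)/2$. For up to three parties, they also gave a lottery that keeps this difference below one (*global quota*) and is unbiased in every election (*ex-ante proportionality*). Offline, such a lottery exists for every $n$.

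These two axioms leave room for an unpleasant kind of risk. Suppose that two parties tie for a single seat year after year. A method may toss one coin and then alternate forever, which satisfies both axioms. If the seats of odd years turn out to be the ones that matter, however, one party gets all of them.

*Negative correlation* excludes this behavior. It asks that winning in one election never make a party more likely to win in another. A party's number of seats in any fixed set of elections is then concentrated around its entitlement, and the method need not know which set is of interest.

For two parties, negative correlation comes for free, by a rounding scheme of Naor, Srinivasan, and Wajc (2025). For three parties, Cembrano et al. (2025, Section 4) give an instance with three elections on which it conflicts with global quota. Their example does not reveal the size of the conflict. It is consistent with an arbitrarily small loss in the deviation, and also with an unbounded one.

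### 1.1 Our Contribution

All methods in this summary are ex-ante proportional and may remember the entire past.

**The optimal online deviation.** Our main result (Theorem 1) is that the optimal worst-case deviation of a negatively correlated online method is exactly $n-1$. The lower bound of $(n-1)/2$ rests on an election that drives the errors of two parties one seat apart. We show that, against a negatively correlated method, a long run of lopsided elections drives them almost two seats apart, whatever happened before.

Cembrano et al. ask whether oblivious or stochastic adversaries allow stronger guarantees. For negatively correlated methods over an unbounded horizon they do not, since our lower bound holds almost surely for independent, identically distributed votes. The matching method is assembled from ingredients of Ajtai et al. (1998). On that side, our contribution is to show that it has the required negative dependence.

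**Lower bounds for offline methods.** In Section 4 we consider the two stronger notions that are standard in dependent rounding. Even if the whole instance is known in advance, negative cylinder dependence forces a deviation approaching $(n-1)/2$, and negative association forces one approaching $n-1$ (Theorem 2). Thus the optimal offline deviation jumps from below one to $\Theta(n)$ under negative cylinder dependence. Under negative association and two-party elections, foresight does not improve the worst case at all.

**Typical deviations.** In Section 5 we show that the loss is not confined to rare outcomes. Under negative correlation, the optimal worst-case variance after $M$ seats is $\Theta(\min\{n,\sqrt M\})$, online and offline (Theorem 3).

### 1.2 Further Related Work

With one seat per election, the model generalizes the carpool problem of Fagin and Williams (1983), and Coppersmith et al. (2011) proved the optimality of the greedy method in this case. Ajtai et al. (1998) reduced carpooling to edge orientation, which corresponds to elections in which two parties tie. We borrow three of their ideas: this reduction, a randomized rule that balances each pair of parties separately, and a quadratic potential. Rounding one binary digit at a time goes back to Beck and Spencer (1984), and Doerr (2006) used it to obtain negatively correlated roundings under cardinality constraints.

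For the orientation of $T$ edges, Bansal et al. (2026) showed that the greedy rule attains the optimal deterministic order $\min\{n,T^{1/3}\}$. Against an oblivious adversary, Kulkarni et al. (2024) keep the error at each time subgaussian with a constant parameter. Lei (2026) additionally achieves a maximum error of $O((\log T)^{1/3})$ with high probability. These works impose no correlation requirement, and Theorem 3 shows that their constant variance is incompatible with unbiasedness and negative correlation.

Negative cylinder dependence is the guarantee of the schemes of Srinivasan (2001) and Gandhi et al. (2006), and it yields Chernoff bounds (Panconesi and Srinivasan, 1997). The cumulative rounding of Gölz et al. (2022) combines global quota with negative cylinder dependence within each time step. By Theorem 2, extending this dependence across time steps costs a linear deviation. Blanc and Charikar (2021) and Naor et al. (2025) derive impossibility results from the fact that large families of binary variables cannot be strongly negatively correlated. Our Lemma 4 is in the same spirit.

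We are not aware of an earlier lower bound under negative correlation that exceeds $(n-1)/2$ online, or of one that grows with $n$ offline.

## 2 Instances, Methods, and Axioms

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. A *vote vector* is a vector $v\in[0,1)^n$ whose entries sum to a positive integer $H$. An *allocation* for $v$ is a vector $a\in\{0,1\}^n$ with $H$ ones such that $a_i=0$ whenever $v_i=0$. An *instance* is a finite sequence $\mathbf v=(v^1,\dots,v^T)$ of vote vectors, with house sizes $H^1,\dots,H^T$. A *two-party election* is a vote vector with exactly two nonzero entries.

An *offline method* assigns to every instance a lottery over sequences of allocations $(a^1,\dots,a^T)$. It is *online* if, for every $t\le T$, the law of $(a^1,\dots,a^t)$ is the lottery that it assigns to $(v^1,\dots,v^t)$. An online method can therefore be run on an infinite vote sequence. The formal model of Cembrano et al. lets a decision depend on past allocations only through their totals. Our lower bounds cover those methods, while our constructions use additional memory.

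The *surplus* of party $i$ after step $t$ is $s_i^t=\sum_{r\le t}(a_i^r-v_i^r)$. A lottery is *$\alpha$-proportional* if, with probability one, $|s_i^t|\le\alpha$ for all $i$ and $t$. It is *ex-ante proportional* if $\mathbb E[a^t]=v^t$ for all $t$.

We use three notions of negative dependence for a random vector $z\in\{0,1\}^T$.

1. *Negative correlation:* $\operatorname{Cov}(z_t,z_{t'})\le0$ for all $t\ne t'$.
2. *Negative cylinder dependence:* for every $S\subseteq[T]$,
$$\mathbb E\prod_{t\in S}z_t\le\prod_{t\in S}\mathbb E z_t\qquad\text{and}\qquad \mathbb E\prod_{t\in S}(1-z_t)\le\prod_{t\in S}(1-\mathbb Ez_t).$$
3. *Negative association:* $\operatorname{Cov}(f(z),g(z))\le0$ whenever $f$ and $g$ are nondecreasing and depend on disjoint sets of coordinates.

Each notion implies the ones before it. A lottery has one of these properties if $(a_i^1,\dots,a_i^T)$ has it for every party $i$. A method has a property if its lottery has it on every instance under consideration. The first notion is the one discussed by Cembrano et al.

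## 3 Online Methods and Worst-Case Deviations

The following theorem is our main result.

**Theorem 1.** *There is an online method that is ex-ante proportional, negatively cylinder dependent, and $(n-1)$-proportional. Conversely, for every $\varepsilon>0$, no ex-ante proportional and negatively correlated online method is $(n-1-\varepsilon)$-proportional.*

*Moreover, there is a distribution over finitely many two-party elections, depending only on $n$ and $\varepsilon$, with the following property. If $v^1,v^2,\dots$ are drawn independently from it, then under every ex-ante proportional and negatively correlated online method, almost surely $|s_i^t|>n-1-\varepsilon$ for some $i$ and $t$.*

The two bounds also match when votes have a fixed binary precision.

**Corollary 1.** *Let $q\ge2$ be a power of two. On instances whose votes are all multiples of $1/q$, the smallest $\alpha$ for which an online method can be ex-ante proportional, negatively correlated, and $\alpha$-proportional is $(n-1)(1-1/q)$.*

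**The ledger method.** Fix positive integers $L_1,L_2,\dots$, called precisions. The method processes $v^t$ as follows.

(i) Draw a fresh uniform $U\in[0,1)$ and apply systematic sampling (Grimmett, 2004) on the grid $2^{-L_t}\mathbb Z$. That is, define $x$ by
$$2^{L_t}x_i=\Big\lfloor U+2^{L_t}\sum_{j\le i}v_j^t\Big\rfloor-\Big\lfloor U+2^{L_t}\sum_{j<i}v_j^t\Big\rfloor .$$

(ii) For each *level* $k=L_t,\dots,1$, pair up the parties $i$ for which $2^kx_i$ is odd, in increasing order. Each pair is a *request*. It is given a *lead* party and a sign $\sigma\in\{-1,1\}$, as described below. Add $\sigma2^{-k}$ to the entry of the lead and subtract it from the entry of the other party.

(iii) Output $a^t=x$.

Each request $\{i,j\}$ at level $k$ carries a *label* $\Lambda\subseteq\{i,j\}$, determined by the sequence of level-$k$ requests up to and including it. The lead is $\min\Lambda$, or $\min\{i,j\}$ if $\Lambda$ is empty. A request with the empty label gets a fresh uniform sign.

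For each level and each nonempty label, the method keeps a *ledger*, which is initially empty and persists across elections. A request that finds its ledger empty gets a fresh uniform sign and stores it there. A request that finds a stored sign gets the opposite sign and clears the ledger.

A *block* is the set of requests that use the same fresh sign, so it consists of one or two requests. In this section we take $\Lambda=\{i,j\}$. Other labels will be useful in Section 5.

**Lemma 1.** *For any precisions and any labeling rule, the ledger method is online, ex-ante proportional, and negatively cylinder dependent. On an instance of length $T$, let $b_{k,i}$ be the number of level-$k$ blocks in which party $i$ belongs to exactly one request. Then*
$$|s_i^T|\le\sum_{t\le T}2^{-L_t}+\sum_{k\ge1}2^{-k}b_{k,i},\qquad \operatorname{Var}(s_i^T)\le\frac14\sum_{t\le T}4^{-L_t}+\sum_{k\ge1}4^{-k}\,\mathbb E[b_{k,i}].$$
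*The sums over $t$ can be omitted if $v^t\in2^{-L_t}\mathbb Z^n$ for every $t$.*

The proof is in Appendix A.1. From the point of view of one party, a block either perturbs one election or moves mass between two, and such moves create no positive dependence. With the labels $\Lambda=\{i,j\}$ we have $b_{k,i}\le n-1$, which gives the upper bounds.

**Splitting two parties twice as far.** Fix an integer $q\ge2$. For $i\ne j$, let $\hat v(i,j)$ be the two-party election that gives $1/q$ to party $i$ and $1-1/q$ to party $j$. Let $\mathcal V_q$ be the set of these elections. The next lemma replaces the splitter of Cembrano et al. (2025, Lemma 2), which creates a gap of one seat. For $\rho\in(0,1]$, put
$$N(\rho)=q\lceil 2q/\rho\rceil,\qquad \varphi(\rho)=\frac{\rho}{2(N(\rho)+1)^2}.$$

**Lemma 2.** *Consider an ex-ante proportional and negatively correlated online method, an instance of length $t\ge0$, and parties $i\ne j$. Let $E$ be an event determined by $a^1,\dots,a^t$ that has probability at least $\rho$ and on which $s^t$ equals a fixed vector $x$. Then there are $r\in\{0,\dots,N(\rho)\}$ and a vector $x'$ with*
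$$|x_i'-x_j'|\ge2-2/q,\qquad x_i'+x_j'=x_i+x_j,\qquad x_h'=x_h\ \text{ for }h\notin\{i,j\},$$
*such that $\mathbb P[E\text{ and }s^{t+r}=x']\ge\varphi(\rho)$ after $r$ copies of $\hat v(i,j)$ are appended to the instance.*

The idea, carried out in Appendix A.2, is the following. On the event $E$, one in every $q$ appended elections is dangerous: party $i$ can win it only if the gap is large just before or just after. The dangerous elections depend only on $x$. Negative correlation makes it so unlikely that $i$ loses all of them that this cannot happen throughout $E$. In particular, we never need the method to be unbiased or negatively correlated *conditionally* on $E$.

If all $n$ surpluses have absolute value below
$$\beta=(n-1)(1-1/q),$$
then two of them differ by less than $2-2/q$, and Lemma 2 increases the sum of their squares. This cannot go on forever. For an instance $\mathbf v$, let $p(\mathbf v)$ be the probability that $|s_i^t|<\beta$ for all $i$ and all steps $t$ of $\mathbf v$.

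**Lemma 3.** *For every $\rho\in(0,1]$ there are $\ell\in\mathbb N$ and $c>0$, depending only on $n$, $q$, and $\rho$, such that the following holds for every ex-ante proportional and negatively correlated online method. Each instance $\mathbf v$ over $\mathcal V_q$ with $p(\mathbf v)\ge\rho$ can be extended by $\ell$ elections from $\mathcal V_q$ to an instance $\mathbf v'$ with $p(\mathbf v')\le p(\mathbf v)-c$.*

We prove this lemma in Appendix A.3. Since $\ell$ and $c$ do not depend on the length of $\mathbf v$, random votes keep producing the required extensions. Appendix A.4 uses this to complete the proofs of Theorem 1 and Corollary 1.

**What the lower bound needs.** The two axioms enter the proof only through one consequence. The probability that a party wins none of $m$ prescribed elections in which it holds $1/q$ tends to zero as $m\to\infty$, uniformly over instances and over the choice of these elections. The bound of $n-1$ therefore applies to every online method that has this property for all $q$. This includes any method that satisfies Chernoff bounds on arbitrary sets of elections, whatever the constants.

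## 4 Offline Methods and Stronger Negative Dependence

Lemma 2 cuts a run of elections short at a moment that the method cannot anticipate, so it does not apply offline. A different argument gives linear bounds in that setting.

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) There is an instance of two-party elections on which no ex-ante proportional and negatively cylinder dependent lottery is $(\frac{n-1}2-\varepsilon)$-proportional.*

*(b) There is an instance of two-party elections on which no ex-ante proportional and negatively associated lottery is $(n-1-\varepsilon)$-proportional. Conversely, on instances of two-party elections, there is an online method that is ex-ante proportional, negatively associated, and $(n-1)$-proportional.*

**Star instances.** Fix $q\ge2$ and $\alpha$. We call party $n$ the *center* and the other parties *leaves*. A word $w\in[n-1]^T$ defines the *star instance* with $v^t=\hat v(n,w_t)$. Write $z_t=a_n^t$ and $\xi_t=z_t-1/q$, so that
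$$s_n^t=\sum_{r\le t}\xi_r,\qquad s_j^t=-\sum_{r\le t:\,w_r=j}\xi_r\quad\text{for each leaf }j.\tag{1}$$

Fix one of the two notions of dependence in Theorem 2. Let $\mathcal D(w)$ be the set of laws of $z\in\{0,1\}^T$ that have this dependence property, have all marginals equal to $1/q$, and almost surely satisfy
$$\Big|\sum_{t\in I}\xi_t\Big|\le2\alpha\quad\text{and}\quad\Big|\sum_{t\in I:\,w_t=j}\xi_t\Big|\le2\alpha\qquad\text{for all intervals }I\subseteq[T]\text{ and leaves }j.\tag{2}$$
By (1), an ex-ante proportional and $\alpha$-proportional lottery with the chosen dependence property yields an element of $\mathcal D(w)$.

Call a nonempty set $S\subseteq[T]$ *rainbow* if the letters $w_t$, $t\in S$, are distinct. Write $\xi_S=\prod_{t\in S}\xi_t$.

**Lemma 4.** *If $\mathcal D(w)$ is nonempty for every word $w$, then every $\mathcal D(w)$ contains a law with $\mathbb E[\xi_S]=0$ for all rainbow sets $S$.*

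We call such a law *decoupled*. To see why it exists, note that all covariances between elections of different leaves are nonpositive. Their sum is bounded, because the surplus of each leaf is bounded. If we repeat $w$ many times, they must therefore almost vanish in some copy. Appendix B.1 applies this reasoning to moments of each order in turn.

Part (a) follows quickly: under a decoupled law, the center can win $n-1$ consecutive elections against different leaves. To double the bound, we nest the leaves on separate time scales, like the digits of an odometer. We can then choose a random time at which the contributions of all leaves peak together.

**Lemma 5.** *There is a word $w$, depending only on $n$ and $q$, such that if $\mathcal D(w)$ contains a decoupled and negatively associated law, then $\alpha\ge(n-1)(1-2/q)$.*

Lemma 5 is proved in Appendix B.2, and Theorem 2 in Appendix B.3.

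## 5 Consequences for the Variance

A worst-case deviation may be a very unlikely event. Star instances also show that pairwise negative correlation forces a large variance after a moderate number of elections.

**Theorem 3.** *There is an ex-ante proportional and negatively cylinder dependent online method such that, on every instance and for all $i$ and $t$,*
$$\operatorname{Var}(s_i^t)\le2\min\{n,\sqrt M\},\qquad\text{where }M=H^1+\dots+H^t .$$
*Conversely, for every $M\in\mathbb N$ there is an instance with at most $M$ seats in total on which every ex-ante proportional and negatively correlated lottery has $\operatorname{Var}(s_i^t)\ge\frac1{40}\min\{n,\sqrt M\}$ for some $i$ and $t$.*

The proof is in Appendix C. The upper bound uses the ledger method, with labels that mention only the parties that have appeared often.

The hard instance consists of ties between two parties. On such instances the algorithms of Kulkarni et al. (2024) and Lei (2026) have constant variance, and they become ex-ante proportional if all their decisions are reversed with probability $1/2$. The growth of the variance is thus caused by negative correlation.

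## 6 Concluding Remarks

For ex-ante proportional online methods, negative correlation over time is compatible with a bounded deviation for any number of parties. The best bound is exactly twice the deterministic one.

Some questions remain open. Offline, our results place the optimal worst-case deviation between $(n-1)/2$ and $n-1$ under negative cylinder dependence. Under pairwise negative correlation, they only place it between $\Omega(\sqrt n)$ and $n-1$. We do not know whether negative association permits a bounded deviation when more than two parties compete in the same election. Finally, it would be interesting to know whether the bound of $n-1$ can be attained by a method that remembers only cumulative totals.

## Appendix

## A Proofs Deferred from Section 3

### A.1 Proof of Lemma 1

Step (i) rounds each $v_i^t$ to an adjacent multiple of $2^{-L_t}$ and preserves its expectation. It also preserves the sum of the entries, and it does not move entries that already lie on the grid.

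Before level $k$, the vector $x$ lies in $[0,1]^n\cap2^{-k}\mathbb Z^n$ and has sum $H^t$. Since $2^kH^t$ is even, an even number of the integers $2^kx_i$ are odd, so the pairing exists. The corresponding entries lie in $[2^{-k},1-2^{-k}]$ and are moved to multiples of $2^{-(k-1)}$ in $[0,1]$. The sum is preserved and zero entries are never moved. Hence $a^t$ is an allocation for $v^t$, and it is computed online.

Fix an instance of length $T$ and let $L^*=\max_{t\le T}L_t$. For $0\le k\le L^*$, let $x^{t,k}$ be the vector of election $t$ after step (i) and all levels above $k$. Levels above $L_t$ have no requests in election $t$, and $x^{t,0}=a^t$. We may assume that each level draws its fresh signs from its own independent sequence. Let $\mathcal F_k$ be generated by the randomness of step (i) in all $T$ elections and by the sign sequences of the levels above $k$.

A level never reads the ledgers or the output of a lower level. Thus $\mathcal F_k$ determines all the vectors $x^{t,k}$, and hence the requests, labels, and blocks of level $k$. Conditionally on $\mathcal F_k$, the fresh signs $\sigma_B$ of these blocks are independent and uniform.

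Fix a party $i$ and put $y^k=(x_i^{t,k})_{t\le T}$. Two requests in one block have the same lead, so they belong to different elections. If $i$ belongs to both, it is the lead of both or of neither, and its two changes are opposite. Consequently,
$$y^{k-1}=y^k+2^{-k}\sum_B\sigma_Bd_B,\tag{3}$$
where each $d_B$ is $\mathcal F_k$-measurable and equals $0$, $\pm e_t$, or $e_t-e_{t'}$ with $t\ne t'$. Here $e_t$ denotes a standard unit vector. The vectors $d_B$ have disjoint supports, since $i$ belongs to at most one request per election and level. Taking expectations in (3) gives ex-ante proportionality.

For negative cylinder dependence we use the standard concavity argument of dependent rounding (see Chekuri et al., 2010). Let $G(y)$ be $\prod_{t\in S}y_t$ or $\prod_{t\in S}(1-y_t)$. This function is multilinear and has nonnegative mixed second derivatives on $[0,1]^T$. It is therefore concave on the cube along every direction $d_B$.

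Add the terms of (3) one at a time. The intermediate points stay in the cube because the supports are disjoint, so Jensen's inequality gives $\mathbb E[G(y^{k-1})\mid\mathcal F_k]\le G(y^k)$. The coordinates of $y^{L^*}$ are independent with means $v_i^t$. Hence
$$\mathbb E\,G(y^0)\le\mathbb E\,G(y^{L^*})=G(v_i^1,\dots,v_i^T),$$
as required.

Finally, summing the coordinates in (3) yields
$$s_i^T=\sum_{t\le T}(x_i^{t,L^*}-v_i^t)+\sum_{k=1}^{L^*}2^{-k}Z_k,$$
where, conditionally on $\mathcal F_k$, the variable $Z_k$ is a sum of $b_{k,i}$ independent uniform signs. The terms of the first sum are independent and centered. The $t$th of them has absolute value at most $2^{-L_t}$ and variance at most $4^{-L_t}/4$, and it vanishes if $v^t$ lies on the grid. The first sum and all $Z_{k'}$ with $k'>k$ are $\mathcal F_k$-measurable, so they are uncorrelated with $Z_k$. Both estimates follow. ∎

### A.2 Proof of Lemma 2

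Let $m=\lceil2q/\rho\rceil$ and append $N=qm$ copies of $\hat v(i,j)$. Since the method is online, this does not change the probability of $E$. The appended elections preserve $s_i+s_j$ and the surpluses of all other parties. Define $D_r=(s_i^{t+r}-s_j^{t+r})/2$, so that
$$D_{r+1}=D_r+a_i^{t+r+1}-1/q .$$

On $E$, the value $D_0$ is a constant. Write its fractional part as $r_0/q+\delta$, with $r_0\in\{0,\dots,q-1\}$ and $\delta\in[0,1/q)$. Consider the deterministic set
$$R=\{r_0,r_0+q,\dots,r_0+(m-1)q\}\subseteq\{0,\dots,N-1\}.$$
On $E$ we have $D_r\in\delta+\mathbb Z$ for every $r\in R$.

Suppose that $E$ occurs and $a_i^{t+r+1}=1$ for some $r\in R$. If $D_r\ge\delta$, then $D_{r+1}\ge1-1/q$. Otherwise $D_r\le\delta-1<-(1-1/q)$. In both cases, the two surpluses differ by at least $2-2/q$ at some step in $\{t,\dots,t+N\}$.

Let $Y=\sum_{r\in R}a_i^{t+r+1}$. Ex-ante proportionality gives $\mathbb EY=m/q$, and negative correlation gives $\operatorname{Var}Y\le m/q$. By Chebyshev's inequality,
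$$\mathbb P[Y=0]\le q/m\le\rho/2 .$$
Hence $\mathbb P[E\text{ and }Y\ge1]\ge\rho/2$.

On $E$, the vector $s^{t+r}$ is determined by $r$ and the number of the first $r$ appended elections that $i$ wins. There are thus at most $(N+1)^2$ possible pairs $(r,s^{t+r})$. By the union bound, some pair $(r,x')$ with $|x_i'-x_j'|\ge2-2/q$ satisfies $\mathbb P[E\text{ and }s^{t+r}=x']\ge\varphi(\rho)$. Since the method is online, this probability is unchanged when the elections after step $t+r$ are removed. ∎

### A.3 Proof of Lemma 3

On instances over $\mathcal V_q$, all surplus vectors lie in $\frac1q\mathbb Z^n$. Let
$$\Omega=\{x\in\tfrac1q\mathbb Z^n:\|x\|_\infty<\beta\},\qquad K=|\Omega|<\infty .$$
Define $\rho_0=\rho/K$ and $\rho_{k+1}=\varphi(\rho_k)$, and set $\ell=\sum_{k<K}N(\rho_k)$ and $c=\rho_K$.

Let $E$ be the event that the surplus vector stays in $\Omega$ throughout $\mathbf v$, so that $\mathbb P[E]=p(\mathbf v)\ge\rho$. For some $x^0\in\Omega$, the event $E_0$ that $E$ occurs and the final surplus vector is $x^0$ has probability at least $\rho_0$.

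Suppose that we have constructed an extension of $\mathbf v$ and an event $E_k\subseteq E$ of probability at least $\rho_k$ on which the final surplus vector is $x^k$. If $x^k\notin\Omega$, we stop. Otherwise, the coordinates of $x^k$ span an interval of length less than $2\beta=(n-1)(2-2/q)$. Hence $|x_i^k-x_j^k|<2-2/q$ for some $i\ne j$.

Lemma 2 gives an extension by at most $N(\rho_k)$ elections and an event $E_{k+1}\subseteq E_k$ of probability at least $\rho_{k+1}$. On this event the final surplus vector is a fixed $x^{k+1}$, and
$$\|x^{k+1}\|_2^2-\|x^k\|_2^2=\tfrac12\big((x_i^{k+1}-x_j^{k+1})^2-(x_i^k-x_j^k)^2\big)>0 .$$

The vectors $x^0,x^1,\dots$ are therefore distinct, and we stop at some $k\le K$. Pad the extension with arbitrary elections from $\mathcal V_q$ until $\ell$ elections have been added, and call the result $\mathbf v'$. The surplus vector can stay in $\Omega$ throughout $\mathbf v'$ only on $E\setminus E_k$. Thus $p(\mathbf v')\le p(\mathbf v)-\rho_k\le p(\mathbf v)-c$. ∎

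### A.4 Proofs of Theorem 1 and Corollary 1

*Lower bounds.* Draw $v^1,v^2,\dots$ independently and uniformly from $\mathcal V_q$, and let $p_t=p(v^1,\dots,v^t)$. Since the method is online, $p_t$ is nonincreasing in $t$ for every vote sequence. Fix $\rho\in(0,1]$. Whenever $p_t\ge\rho$, the next $\ell$ votes form the extension of Lemma 3 with probability $|\mathcal V_q|^{-\ell}$. Hence
$$\mathbb E[p_t]-\mathbb E[p_{t+\ell}]\ge c\,|\mathcal V_q|^{-\ell}\,\mathbb P[p_t\ge\rho].$$

The left-hand side tends to zero because $\mathbb E[p_t]$ converges. So $\mathbb P[p_t\ge\rho]\to0$ for every $\rho$, which implies $\mathbb E[p_t]\to0$. Almost surely, then, $|s_i^t|\ge\beta=(n-1)(1-1/q)$ for some $i$ and $t$. In particular, this happens with positive probability on some finite instance over $\mathcal V_q$.

Only instances over $\mathcal V_q$ were used, so this proves the lower bound of Corollary 1. Taking $q>(n-1)/\varepsilon$ proves both negative statements of Theorem 1.

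*Upper bounds.* Use the labels $\Lambda=\{i,j\}$. A block counted by $b_{k,i}$ then consists of a single request whose sign is still stored in one of the $n-1$ level-$k$ ledgers involving $i$. Hence $b_{k,i}\le n-1$. We apply Lemma 1 to every prefix of the instance.

If $q=2^L$ and all votes are multiples of $1/q$, the precisions $L_t=L$ give $|s_i^t|\le(n-1)(1-2^{-L})$. This proves Corollary 1. For arbitrary votes, the precisions
$$L_t=L+\lceil\log_2(t(t+1))\rceil\tag{4}$$
satisfy $\sum_t2^{-L_t}\le2^{-L}$ and give an explicit $(n-1+2^{-L})$-proportional method.

It remains to remove the term $2^{-L}$. A method is a point in a product of finite-dimensional simplices, one for each instance, and this product is compact by Tychonoff's theorem. Let $C_L$ be the set of online, ex-ante proportional, negatively cylinder dependent, and $(n-1+2^{-L})$-proportional methods. It is defined by equations and weak inequalities between polynomials in finitely many coordinates, so it is closed. The sets $C_L$ are nonempty and decreasing, so they have a common element. Each instance has finitely many allocation sequences, and thus this method is $(n-1)$-proportional. ∎

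## B Proofs Deferred from Section 4

### B.1 Proof of Lemma 4

Each set $\mathcal D(w)$ is a closed subset of a simplex and is therefore compact. Restricting a law in $\mathcal D(w)$ to an interval of positions gives a law in $\mathcal D(w')$, where $w'$ is the corresponding subword.

Call a law *$k$-decoupled* if $\mathbb E[\xi_S]=0$ for all rainbow sets of size at most $k$. We show by induction on $k\le n-1$ that every $\mathcal D(w)$ contains such a law. For $k=1$, this is the condition on the marginals.

Let $k\ge2$, fix $w$, and let $w^R$ be the concatenation of $R$ copies of $w$. By induction, $\mathcal D(w^R)$ contains a $(k-1)$-decoupled law. Let $S$ be a rainbow set of size $k$ for $w^R$. Its nonempty proper subsets are also rainbow, so
$$\mathbb E\prod_{t\in S}z_t=\mathbb E\prod_{t\in S}\Big(\frac1q+\xi_t\Big)=q^{-k}+\mathbb E[\xi_S].$$
Both notions of dependence imply negative cylinder dependence, so $\mathbb E[\xi_S]\le0$. On the other hand, (2) gives
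$$\sum_{\substack{S\text{ rainbow}\\|S|=k}}\mathbb E[\xi_S]=\sum_{\substack{J\subseteq[n-1]\\|J|=k}}\mathbb E\prod_{j\in J}\Big(\sum_{t:\,w^R_t=j}\xi_t\Big)\ge-C,\qquad C=\binom{n-1}k(2\alpha)^k .$$

All terms on the left are nonpositive. Hence, in at least one of the $R$ copies, every rainbow set of size $k$ satisfies $-C/R\le\mathbb E[\xi_S]\le0$. The restriction to this copy is a $(k-1)$-decoupled law in $\mathcal D(w)$. Any limit point of these restrictions as $R\to\infty$ lies in $\mathcal D(w)$ and is $k$-decoupled. ∎

### B.2 Proof of Lemma 5

*The word.* For $j=1,\dots,n-1$, define recursively
$$P_j=\prod_{h<j}N_h,\qquad K_j=q^3P_j^2,\qquad N_j=qK_j .$$
List the strings in $\prod_{j=1}^{n-1}\{0,\dots,N_j-1\}$ in lexicographic order and identify them with the times $0,1,\dots,T$. Let $w_t$ be the first position at which the strings $t-1$ and $t$ differ.

Consider a decoupled and negatively associated law in $\mathcal D(w)$, and define
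$$X_j(t)=\sum_{t'\le t:\,w_{t'}=j}\xi_{t'},\qquad Y(t)=\sum_{j=1}^{n-1}X_j(t).$$
Strings that share their first $j$ digits are consecutive, and the letters between them exceed $j$. Thus $X_j(t)$ depends on $t$ only through these digits. We write it as $X_j(u,r)$, where $u$ consists of the first $j-1$ digits and $r$ is the $j$th. There are $P_j$ choices of $u$. For $r\ge1$,
$$X_j(u,r)-X_j(u,r-1)=\xi_{(u,r,0,\dots,0)}\in\{-1/q,\ 1-1/q\}.\tag{5}$$

*Orthogonality between leaves.* If $w_t=j$ and $f$ is any function of the variables $z_{t'}$ with $w_{t'}\ne j$, then
$$\mathbb E[\xi_tf]=0.\tag{6}$$
This follows from a classical argument (see Newman, 1984). Let $W$ be the sum of those variables, and let $\lambda=2\max|f|$. Both $\lambda W+f$ and $\lambda W-f$ are nondecreasing, so both have nonpositive covariance with $z_t$. Decoupling gives $\operatorname{Cov}(z_t,W)=0$, and (6) follows.

*The range of one leaf.* Fix $j$ and $u$. For $c\in\{0,\dots,q-1\}$, let $\mu_c(u)$ be the average of $X_j(u,r)$ over the $K_j$ values $r\equiv c\pmod q$. Put
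$$\Delta(u)=\sum_{c=1}^{q-1}|\mu_c(u)-\mu_{c-1}(u)|.$$
By (5), each difference is the average of $K_j$ distinct variables $\xi_t$. These are centered and negatively correlated, so the difference has second moment at most $1/(qK_j)$. It follows that
$$\mathbb E\Delta(u)\le\sqrt{q/K_j}=\frac1{qP_j}.\tag{7}$$

Fix an outcome and let $Z=\max_rX_j(u,r)$. All values $X_j(u,r)$ are multiples of $1/q$, and (5) gives $X_j(u,r)\equiv X_j(u,0)-r/q\pmod1$. So there is a class $c$ on which $X_j(u,r)\equiv Z+1/q\pmod1$. The values in this class are at most $Z$, and hence at most $Z-1+1/q$. Thus $Z\ge\mu_c(u)+1-1/q$. Together with the symmetric argument for the minimum, this yields
$$\begin{aligned}\max_rX_j(u,r)&\ge\mu_0(u)+(1-1/q)-\Delta(u),\\ \min_rX_j(u,r)&\le\mu_0(u)-(1-1/q)+\Delta(u).\end{aligned}\tag{8}$$

*Combining the leaves.* Define a random time $\tau$ digit by digit. Given $\tau_{<j}=(\tau_1,\dots,\tau_{j-1})$, let $\tau_j$ be the smallest maximizer of $X_j(\tau_{<j},\cdot)$.

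The event $\{\tau_{<j}=u\}$ depends only on elections of the leaves $1,\dots,j-1$. The variable $\mu_0(u)$ is a linear combination of variables $\xi_t$ with $w_t=j$. By (6), $\mathbb E[\mathbf 1_{\{\tau_{<j}=u\}}\mu_0(u)]=0$. We multiply the first inequality in (8) by this indicator, sum over $u$, and use (7) to obtain
$$\mathbb E X_j(\tau)\ge1-\frac1q-\sum_u\mathbb E\Delta(u)\ge1-\frac2q .$$

Therefore $\mathbb EY(\tau)\ge(n-1)(1-2/q)$. Choosing minimizers instead gives a random time $\tau'$ with $\mathbb EY(\tau')\le-(n-1)(1-2/q)$. By (2), $Y(\tau)-Y(\tau')\le2\alpha$ almost surely. Taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 2

For each lower bound, suppose that every star instance admits a lottery with the stated properties. Then every $\mathcal D(w)$ is nonempty and, by Lemma 4, contains a decoupled law.

For (a), take $\alpha=\frac{n-1}2-\varepsilon$, $q>(n-1)/(2\varepsilon)$, and $w=(1,2,\dots,n-1)$. Under a decoupled law, $\mathbb E\prod_tz_t=q^{-(n-1)}>0$. So the center wins all $n-1$ elections with positive probability. By (2), $(n-1)(1-1/q)\le2\alpha$, which contradicts the choice of $q$.

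For (b), take $\alpha=n-1-\varepsilon$ and $q>2(n-1)/\varepsilon$. Then Lemma 5 gives a contradiction.

For the converse in (b), we use the online level-set rounding of Naor et al. (2025, Section 4). It receives numbers $x_1,x_2,\ldots\in[0,1]$ online and outputs negatively associated binary variables with these expectations. Every prefix sum of its output is the floor or the ceiling of the corresponding prefix sum of its input.

For each pair $i<j$, run an independent copy on the votes of $i$ in the elections between $i$ and $j$. Give the seat to $j$ whenever $i$ does not receive it. This method is ex-ante proportional, and each of the $n-1$ copies involving a party contributes less than one to the absolute value of its surplus. Negative association is preserved by complementing all variables of a family and by taking unions of independent families (Joag-Dev and Proschan, 1983). Hence the method is negatively associated. ∎

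## C Proof Deferred from Section 5

*Lower bound of Theorem 3.* Let $m=\min\{n-1,\lfloor\sqrt M\rfloor\}$, so that $m\ge\frac12\min\{n,\sqrt M\}$. Take the star instance with $q=2$ whose word consists of $m$ rounds of $(1,\dots,m)$. It has $m^2\le M$ seats. Let $\gamma=\max_{i,t}\operatorname{Var}(s_i^t)$, and let $\xi_{r,j}$ be the center's error against leaf $j$ in round $r$.

Put $R_r=\sum_j\xi_{r,j}$ and $X_j=\sum_r\xi_{r,j}$. By (1), $R_r$ is a difference of two surpluses of the center, so $\operatorname{Var}R_r\le4\gamma$. Also, $-X_j$ is the final surplus of leaf $j$, so $\operatorname{Var}X_j\le\gamma$. Consequently,
$$\begin{aligned}4m\gamma\ge\sum_r\operatorname{Var}R_r&=\frac{m^2}4+\sum_r\sum_{j\ne j'}\operatorname{Cov}(\xi_{r,j},\xi_{r,j'})\\&\ge\frac{m^2}4+\sum_{j\ne j'}\operatorname{Cov}(X_j,X_{j'})\ \ge\ \frac{m^2}4-m\gamma .\end{aligned}$$
The second inequality adds nonpositive covariances between different rounds. The last one uses $\operatorname{Var}(\sum_jX_j)\ge0$. Thus $\gamma\ge m/20\ge\frac1{40}\min\{n,\sqrt M\}$.

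*Upper bound of Theorem 3.* Use the ledger method with the precisions (4) for $L=1$ and the following labels. Each level $k$ maintains a set $Q_k$ of *registered* parties, which is initially empty. A request $\{i,j\}$ gets the label $\{i,j\}\cap Q_k$. After the request, its two parties are considered in turn. An unregistered party is added to $Q_k$ if the number of level-$k$ requests to which it has belonged exceeds $|Q_k|$.

Truncate the instance at step $t$, and let $h$ be the final size of $Q_k$. A party in a level-$k$ request has an entry of at least $2^{-k}$. So the parties belong to level-$k$ requests at most $2^kM$ times in total. The $r$th party to register has belonged to at least $r$ requests. Hence $h(h+1)/2\le2^kM$, and since also $h\le n$,
$$h\le2^{(k+1)/2}\min\{n,\sqrt M\}.$$

Consider a block counted by $b_{k,i}$ and its unique request containing $i$. If $i$ is not in the label, then $i$ was unregistered at the time, and this happens for at most $h+1$ requests. If $i$ is in the label, then every request of the block contains $i$. The block is then a single request whose sign is still stored. At most $h$ of the labels used contain $i$, so there are at most $h$ such blocks.

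We conclude that $b_{k,i}\le2h+1$. Since $\sum_r4^{-L_r}\le1/4$, Lemma 1 gives
$$\operatorname{Var}(s_i^t)\le\frac1{16}+\frac13+\frac{2\sqrt2}{2\sqrt2-1}\min\{n,\sqrt M\}\le2\min\{n,\sqrt M\}.\qquad∎$$
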